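# Entropic Generation of Bipartite Perfect Matchings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We generate perfect matchings of an arbitrary bipartite graph, and more generally binary flows in a network, at a cost in random bits close to their entropy. Suppose that there are $m$ edges and $N$ solutions. Our sampler is within total variation distance $\varepsilon$ of uniform, runs in expected time $(m/\varepsilon)^{O(1)}$, and reads at most $\log_2N+2+\varepsilon$ random bits on average. It needs no knowledge of $N$ and no unproved assumption. If $N$ is supplied with a small enough inverse-polynomial relative error, the output can be made exactly uniform within the same bounds. The main step is an approximation scheme for $N$, hence for the permanent of a 0-1 matrix, that with high probability reads at most $\log_2N$ random bits.

## 1 Introduction

Drawing a uniform element of a set of size $N$ takes at least $\mathcal H=\log_2N$ fair bits on average, and $\mathcal H+2$ bits suffice if time is not limited [12]. Bodini and Durand [1] approach this bound in linear time for sparse binary words of fixed Hamming weight. They interrupt a wasteful generator, recover the randomness that its output does not need, and spend it on the next phase. They suggest that such recycling should extend to other combinatorial classes.

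Recycling has also been developed for subsets [23], words with prescribed letter counts [2], context-free trees [3], and sequences of explicitly given distributions [4]. In all these cases the relevant probabilities can be computed. We consider a family for which counting is #P-complete.

Let $D$ be a directed multigraph with $m\ge2$ arcs and no loops. A word $x\in\{0,1\}^m$ selects a set of arcs. Let $\partial x(v)$ be the number of selected arcs leaving $v$ minus the number entering $v$. Given an integer vector $b$, the set of *binary flows* is
$$\Omega=\{x\in\{0,1\}^m:\partial x=b\}.$$
We assume $N=|\Omega|\ge1$ and put $\mathcal H=\log_2N$.

Two vertices joined by parallel arcs give the words of fixed Hamming weight. A bipartite graph directed from left to right, with $b=1$ on the left and $b=-1$ on the right, gives its perfect matchings. Counting these is #P-complete [22]. Other examples are 0-1 matrices with given margins and forbidden cells, and Eulerian orientations.

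Jerrum, Sinclair and Vigoda [11] sample bipartite perfect matchings almost uniformly in polynomial time, and Göbel, Liu, Manurangsi and Pappik [6] do so exactly in expected polynomial time. Both use polynomially many random bits. General methods reduce this number to a quantity governed by the memory of the algorithm [15, 17]. For a walk on a given bounded-degree expander with vertex set $V$, the results of [10] give $(1+o(1))\log_2|V|$ bits.

These methods do not reach $\mathcal H$, for two reasons. The chain of [11] can have exponentially more states than there are perfect matchings. Its transition probabilities must also be learned from many random samples. We know of no earlier first-order entropic sampler, exact or approximate, for perfect matchings of arbitrary bipartite graphs that runs in polynomial time.

### Our Contribution

We prove the following for every instance and every $\varepsilon\in(0,1/2]$. All running times are polynomial in $m/\varepsilon$, in expectation for the samplers.

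1. With probability at least $1-\varepsilon$, one can approximate $N$ within a factor $1+\varepsilon$ while reading at most $\mathcal H$ random bits (Theorem 1).
2. Deterministic algorithms rank and unrank all but $\varepsilon N$ elements of $\Omega$, with ranks below $N$ (Theorem 2).
3. One can sample within total variation distance $\varepsilon$ of uniform with at most $\mathcal H+2+\varepsilon$ bits on average (Theorem 3).
4. Given $N$ up to a relative error $(\varepsilon/m)^c$, for an absolute constant $c$, one can sample exactly uniformly at the same cost (Theorem 4).

A distribution within distance $\varepsilon$ of uniform has entropy at least $(1-\varepsilon)\mathcal H-1$. The third result is therefore optimal up to an additive constant when $\varepsilon\le1/m$. The exponents in the running times are large, and we do not claim that the algorithms are practical.

The proof has two new ingredients. First, one of the two defects in the chain of [11] can be fixed at any vertex without losing rapid mixing, and for some vertex this leaves only $m^{O(1)}N$ states. Second, each annealing stage can be made an injection that consumes a random walk and hands back another one. The same bits then serve at every stage.

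Section 2 recalls the tools we use. Section 3 studies the anchored walk, and Section 4 gives the recycling mechanism. Section 5 combines them into a counting algorithm, from which Section 6 derives the samplers.

## 2 Existing Algorithms

We write $[k]=\{0,\dots,k-1\}$ and $\log=\log_2$. Norms and inner products refer to counting measure, and $\|\cdot\|$ is the Euclidean norm. Accuracy parameters may be taken to be inverses of integers.

### 2.1 Drawing and Splitting Integers

The Fast Dice Roller [13] draws a uniform element of $[J]$ with at most $\log J+2$ bits on average.

For rational $\theta\in(0,1)$, Duda's numeral system [5] is the bijection $\mathbb N\to\{0,1\}\times\mathbb N$ given by
$$\mathrm{Split}_\theta(j)=\begin{cases}(1,\lfloor j\theta\rfloor)&\text{if }\lfloor(j+1)\theta\rfloor>\lfloor j\theta\rfloor,\\(0,j-\lfloor j\theta\rfloor)&\text{otherwise.}\end{cases}$$
It is computable in polynomial time in both directions. For every $J$, it maps $[J]$ onto the union of $\{1\}\times[\lfloor J\theta\rfloor]$ and $\{0\}\times[J-\lfloor J\theta\rfloor]$.

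### 2.2 Expanders and Shifted Rounding

On a set of size $4^k$, the Gabber–Galil graph consists of eight explicit permutations, closed under inversion. Their average has norm at most $5\sqrt2/8$ on functions of mean zero [9, Theorem 8.2]. Its powers achieve any norm $\mu$ with degree $\mu^{-O(1)}$.

Let $h$ be even and $f:\{0,1\}^h\to[0,1]$. The *expander estimate of $\mathbb Ef$ at $z$* is the average of $f$ over the neighbours of $z$ in such a power [7]. By Chebyshev's inequality, its error exceeds $a$ for at most a fraction $\mu^2/a^2$ of the strings $z$.

We also use shifted rounding, as in [20, 21]. Given a step $\eta$, an integer $Q$ and a shift $u\in[Q]$, let $\lfloor a\rfloor_u$ be the largest point of $\eta(\mathbb Z+u/Q)$ not exceeding $a$. Put $\zeta=\eta/(3Q)$. Call $u$ *stable at $a$* if $\lfloor\cdot\rfloor_u$ is constant on $[a-\zeta,a+\zeta]$. The union of the grids has spacing $\eta/Q$, so at most one shift is unstable at any given $a$.

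### 2.3 Flows with Defects

Fixing some bits of a binary flow gives another instance, whose emptiness is decided by a maximum flow computation. The elements of $\Omega$ with a given prefix can therefore be listed in lexicographic order with polynomial delay.

In Sections 3–5 the instance is in the following *normal form*. Find one solution, reverse its arcs and complement their bits, so that $b=0$. Delete the arcs lying on no directed cycle, and then the isolated vertices. Choose one vertex in each component and identify these vertices. These operations preserve the solutions bijectively. If no arc remains, then $N=1$. Otherwise $D$ is strongly connected and has $n\le m$ vertices.

Define
$$\Omega_{uv}=\{x:\partial x=\mathbf 1_u-\mathbf 1_v\}.$$
These sets are nonempty, and $\Omega_{uu}=\Omega$. They play the role of the near-perfect matchings of [11]. That algorithm walks on all these classes, gives each about the same probability, and learns the required weights by annealing. Moving a defect one edge at a time is also the principle of worm algorithms [16].

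## 3 The Anchored Walk

Give the arcs positive weights, and let $\mathrm{wt}(x)$ be the product of the weights selected by $x$. Let $Z_{uv}$ and $Z$ be the total weights of $\Omega_{uv}$ and $\Omega$. Put $\Gamma=2m(m+1)$.

### 3.1 Choosing an Anchor

For two words $x,y$, let $[x\to y]$ be the digraph of the arcs where they differ, those selected by $x$ being reversed. Its out-degrees minus its in-degrees equal $\partial y-\partial x$.

A *trail* is a directed walk without repeated arcs, possibly empty. A trail $P$ of $[x\to y]$ from $u$ to $v$ defines a vector in $\{0,\pm1\}^m$ with $\partial P=\mathbf 1_u-\mathbf 1_v$. The words $x+P$ and $y-P$ are binary, and the product of their weights is $\mathrm{wt}(x)\mathrm{wt}(y)$.

The *random trail* from $u$ repeatedly takes a uniform unused outgoing arc, until there is none. It begins with $P$ with probability
$$q(P\mid x,y)=\prod_w\frac{(k_w-j_w)!}{k_w!},$$
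where $k_w$ is the out-degree of $w$ and $P$ leaves $w$ exactly $j_w$ times.

The reversal of $P$ is a trail of $[x+P\to y-P]$, with the same values $k_w-j_w$. The ratio of $q(P\mid x,y)$ to the probability of this reversal is $1$ if $u=v$, and $(k_v+1)/k_u\le m$ otherwise. The probabilities of all trails from a given vertex sum to at most $m+1$. Hence, for any words $z,z'$ and any vertex $v$,
$$\sum_{\substack{(x,y,P):\ P\text{ ends at }v\\x+P=z,\ y-P=z'}}q(P\mid x,y)\le\Gamma/2.\tag{1}$$

The first assertion below is the analogue for flows of an inequality of [11].

**Lemma 1.** *For all vertices $u,v,w$, we have $Z_{uv}Z_{vw}\le\Gamma ZZ_{uw}$. Moreover, some vertex $o$ satisfies $|\Omega_{ov}|\le\Gamma N$ for every $v$.*

*Proof.* The inequality is trivial if $v\in\{u,w\}$. Otherwise take $x\in\Omega_{uv}$ and $y\in\Omega_{vw}$. Since $\partial y-\partial x=2\mathbf 1_v-\mathbf 1_u-\mathbf 1_w$, the random trail $P$ from $v$ ends at $u$ or $w$. Thus $(x+P,y-P)$ belongs to $\Omega\times\Omega_{uw}$ or to $\Omega_{uw}\times\Omega$. Sum over $x,y,P$ and apply (1).

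Now take unit weights. If the second assertion fails, there is a cycle of vertices $u_1,\dots,u_k,u_{k+1}=u_1$ with $Z_{u_iu_{i+1}}>\Gamma N$ for all $i$. Repeated use of the inequality bounds the product of these $k$ numbers by $(\Gamma N)^{k-1}N$, a contradiction. ∎

### 3.2 Rapid Mixing for Every Anchor

Fix any vertex $o$, called the *anchor*, and let $\mathcal U=\bigcup_v\Omega_{ov}$. A word $x\in\Omega_{ov}$ has *head* $v$ and mass $\pi(x)=\mathrm{wt}(x)/Z_{ov}$. For $G:\mathcal U\to\mathbb R$, put
$$\mathcal D(G)=\sum_{\{z,z'\}}\min(\pi(z),\pi(z'))\,(G(z)-G(z'))^2,$$
where the sum is over pairs in $\mathcal U$ differing in one bit. We write $\lesssim$ for an inequality up to a fixed polynomial factor in $m$.

**Lemma 2.** *With $\bar G=\sum_{x\in\Omega}\pi(x)G(x)$, we have*
$$\sum_{x\in\mathcal U}\pi(x)(G(x)-\bar G)^2\lesssim\mathcal D(G).$$

*Proof.* **Congestion of trails:** Consider triples $(x,y,P)$ where $x,y\in\mathcal U$, at least one of them lies in $\Omega$, and $P$ is a trail of $[x\to y]$ starting at the head of $x$. Give such a triple the mass
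$$\mu(x,y,P)=\pi(x)\pi(y)q(P\mid x,y).$$
If the two heads are $o$ and $a$, and $P$ ends at $v$, then $x+P\in\Omega_{ov}$ and $y-P\in\Omega_{va}$. By (1) and Lemma 1, every $z\in\Omega_{ov}$ satisfies
$$\mu\{x+P=z\}\le\Gamma\sum_a\frac{\mathrm{wt}(z)Z_{va}}{ZZ_{oa}}\le n\Gamma^2\pi(z).\tag{2}$$

Adding the arcs of $P$ in order gives a path of length at most $m$ in $\mathcal U$. The extensions of a trail $P'$ have total probability at most $(m+1)q(P'\mid x,y)$. By (2), the paths through a word $z$ thus have mass $\lesssim\pi(z)$. Applying this to both ends of each step, Cauchy–Schwarz gives
$$\sum\mu(x,y,P)\,(G(x+P)-G(x))^2\lesssim\mathcal D(G).\tag{3}$$

**Reduction to closed trails:** Draw $x,x'\in\Omega$ independently from $\pi$. At each vertex of $[x\to x']$, pair the incoming and outgoing arcs uniformly at random. This splits the digraph into closed trails $C_1,C_2,\dots$, which we order by smallest arc index. There are at most $m$ of them. A given closed trail $C$ occurs with probability $q(C\mid x,x')$, which does not depend on its starting point.

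Exchanging the bits of $x$ and $x'$ along $C_1,\dots,C_{i-1}$ is a probability-preserving involution on the two words and their pairing. It leaves $C_i$ unchanged. Telescoping from $x$ to $x'$ therefore gives
$$\sum_{x\in\Omega}\pi(x)(G(x)-\bar G)^2\le m\sum_{x,x',C}\pi(x)\pi(x')q(C\mid x,x')\,(G(x+C)-G(x))^2.\tag{4}$$

**Reaching a closed trail:** Let $a$ be the smallest vertex of $C$, and draw $y\in\Omega_{oa}$ from $\pi$. Follow the random trail from $o$ in $[x\to y]$ until it first meets $C$. It does so, since either $o=a$ or the full trail ends at $a$. Call this portion $P$ and its endpoint $v$. It shares no arc with $C$, so we can use the route
$$x,\qquad x+P,\qquad x+P+C,\qquad x+C.$$
The square in (4) is at most three times the sum of the squared increments along this route. We show that each contributes $\lesssim\mathcal D(G)$.

For the first increment, summing $\pi(x')q(C\mid x,x')$ over $x'$ and $C$ gives at most $m$, and (3) applies.

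The third increment contributes as much as the first. Indeed, the substitution $(x,x',C)\mapsto(x+C,x'-C,C^{-1})$ preserves the mass in (4). It also preserves the law of $P$, which only leaves vertices outside $C$.

For the second increment, put $z=x+P$. The digraphs $[x\to x']$ and $[z\to x']$ both contain $C$. Their out-degrees on $C$ agree, except for a change of at most one at $v$. Hence $q(C\mid x,x')\le m\,q(C\mid z,x')$. After this replacement, sum over the triples $(x,y,P)$ with $x+P=z$ using (2). The resulting mass is $\lesssim\mu(z,x',C)$, with $C$ started at $v$, and (3) applies again.

This bounds the left side of (4) as required.

**Other heads:** If $x\in\Omega_{ov}$ with $v\ne o$, and $y\in\Omega$, the random trail $P$ from $v$ in $[x\to y]$ ends at $o$. So $x+P\in\Omega$. Now use
$$(G(x)-\bar G)^2\le2(G(x)-G(x+P))^2+2(G(x+P)-\bar G)^2.$$
After summation, the first term is bounded by (3), and the second by (2) and the bound on $\Omega$. ∎

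## 4 Random Bit Recycling

### 4.1 Turning the Walk into Permutations

For a finite set $V$ and $r:V\to[0,1]$, put
$$\mathrm{Var}_r(g)=\min_{c\in\mathbb R}\sum_{y\in V}r(y)(g(y)-c)^2.$$
Its square root is a seminorm bounded by $\|g\|$. Permutations $\tau_1,\dots,\tau_d$ of $V$ have *Poincaré constant $\kappa$ for $r$* if, for every $g$,
$$\mathrm{Var}_r(g)\le\kappa\,\mathcal E(g),\qquad\text{where}\quad\mathcal E(g)=\sum_i\|g\circ\tau_i-g\|^2.$$

We represent weights by multiplicities, as in [14]. Let $\nu(x)=w_v\mathrm{wt}(x)$ on $\Omega_{ov}$, where the $w_v$ are positive. Suppose that each $\Omega_{ov}$ has $\nu$-mass in $[M/2,3M]$, for an integer $M$. The *slots* are the pairs $(x,k)$ with $x\in\mathcal U$ and $k\in[\lceil\nu(x)\rceil]$. Put $r(x,k)=\nu(x)/\lceil\nu(x)\rceil$ and $\ell=\lceil\log 3M\rceil$.

We use $m+\ell$ permutations of the slots. For each arc, flip its bit in $x$ and keep $k$, provided that the result is a slot; otherwise do nothing. For each $j<\ell$, add $2^j$ to $k$ modulo $\lceil\nu(x)\rceil$.

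**Lemma 3.** *These permutations have Poincaré constant $m^{O(1)}\ell$ for $r$.*

*Proof.* Let $G(x)$ be the mean of $g$ over the slots of $x$, and let $F=\sum_{x,k}(g(x,k)-G(x))^2$. Every translation of $k$ is a product of at most $\ell$ distinct given translations. Cauchy–Schwarz thus gives $F\le\ell\,\mathcal E(g)$.

Since $M\pi/2\le\nu\le3M\pi$, Lemma 2 gives
$$\mathrm{Var}_r(g)\lesssim F+\sum_{\{z,z'\}}\min(\lceil\nu(z)\rceil,\lceil\nu(z')\rceil)\,(G(z)-G(z'))^2.$$
For each counter value $k$ common to $z$ and $z'$, pass from $G(z)$ to $G(z')$ through $g(z,k)$ and $g(z',k)$. This bounds the last sum by $3(mF+\mathcal E(g))$. ∎

We next apply derandomized squaring [19] and a replacement product [18]. We give the proof because $r$ may be tiny on most of $V$, so that no ordinary spectral gap is available.

**Lemma 4.** *Suppose that $d$ permutations of $V$ have Poincaré constant $\kappa\ge1$ for $r$. There are $K=(2d\kappa)^{O(1)}$ and $32$ permutations of $X=V\times[K]$ whose average $W$ is symmetric, positive semidefinite, and satisfies*
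$$\mathrm{Var}_r(g)\le c_0\langle g,(I-W)g\rangle.\tag{5}$$
*Here $r(y,a)=r(y)$, and $c_0\ge1$ is an absolute constant. The construction depends only on $d$ and $\kappa$. Each new permutation and its inverse are computed with $(2d\kappa)^{O(1)}$ operations and calls to the old ones and their inverses.*

*Proof.* We build lists of $K_j$ permutation matrices, with averages $A_j$, and write $D_j(g)=\langle g,(I-A_j)g\rangle$. The first list contains the $\tau_i$ and their inverses. It is padded with identities until its length $K_0$ is a power of four in $[4d,16d)$. Then $A_0\succeq0$ and $D_0=\mathcal E/K_0$.

From a list $(\sigma_a)$, form the next list $(\sigma_a^{-1}\sigma_b)$. The pair $(a,b)$ ranges over the directed edges of the twelfth power of the Gabber–Galil graph on $[K_j]$. This power has norm at most $1/4$ on functions of mean zero, so
$$\left|\langle g,A_{j+1}g\rangle-\|A_jg\|^2\right|\le\tfrac14\left(\|g\|^2-\|A_jg\|^2\right).$$
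Thus each $A_j$ is symmetric with spectrum in $[-1/4,1]$, and $D_{j+1}(g)\ge\frac34\langle g,(I-A_j^2)g\rangle$.

For $\alpha\in[-1/4,1]$, both $(1-\alpha)(1+\alpha)^2/4$ and $(1-\alpha)^2/4$ are at most $(1-\alpha^2)/2$. Consequently $g'=(g+A_jg)/2$ satisfies
$$D_j(g')\le\tfrac23D_{j+1}(g),\qquad\|g-g'\|^2\le\tfrac23D_{j+1}(g).$$
Take the least $k$ with $(2/3)^k\kappa K_0\le1$, and apply this for $j=k-1,\dots,0$ in turn. The final function $g''$ satisfies $\mathrm{Var}_r(g'')\le D_k(g)$. Summing a geometric series gives $\|g-g''\|\le5\sqrt{D_k(g)}$. Hence $\mathrm{Var}_r(g)\le36D_k(g)$.

Let $(\sigma_a)_{a\in[K]}$ be the last list. On $X$, take the map $\sigma(y,a)=(\sigma_ay,a)$, its inverse, the eight Gabber–Galil maps acting on $a$, and $22$ identities. For $g$ on $X$, let $G(y)$ be its mean over $a$. Both $\|g-G\|^2$ and $\|g\circ\sigma-g\|^2$ are $O(\langle g,(I-W)g\rangle)$. Inequality (5) follows from
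$$2KD_k(G)\le3\|g\circ\sigma-g\|^2+6\|g-G\|^2,\qquad\mathrm{Var}_r(g)\le\|g-G\|^2+36KD_k(G).\quad∎$$

### 4.2 Recycling a Random Walk

The next lemma will let the algorithm check that it has read enough bits. If the walk from a dense population rarely leaves a set $B$, then it mixes on $B$, and little weight is hidden elsewhere.

**Lemma 5.** *Let $W$ be as in Lemma 4, and let $r\ge1/2$ on a nonempty set $B\subseteq X$. Let $\xi>0$ be below a small absolute constant, and let $t\ge2c_0\ln(1/\xi)$. Let $p:X\to[0,1]$ satisfy $\bar p:=\|p\|_1/|B|\ge1/12$. Suppose that $W^ip$ has mass at most $\xi|B|$ outside $B$ for $0\le i\le2t$. Then, with absolute implied constants:*

*(a) $\|W^tp-\bar p\mathbf 1_B\|_1=O(\xi^{1/2})|B|$;*

*(b) $\sum_{y\notin B}r(y)=O(\xi)|B|$;*

*(c) $\left\|W^t\mathbf 1_S-\frac{|S|}{|B|}\mathbf 1_B\right\|_1=O(\xi^{1/4})|B|$ for every $S\subseteq B$.*

*Proof.* Put $p_i=W^ip$ and $\Phi_i=\|p_i\|^2-\bar p^2|B|$. We have $0\le p_i\le1$ and $\bar p\le2$. Expanding the square gives
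$$\|p_i-\bar p\mathbf 1_B\|^2\le\Phi_i+4\xi|B|.\tag{6}$$
Since $W^2\preceq W$, inequality (5) yields
$$\Phi_i-\Phi_{i+1}\ge\frac{\mathrm{Var}_r(p_i)}{c_0}\ge\frac{\Phi_i-\xi|B|}{2c_0}.$$
The last step restricts the variance to $B$. As $\Phi_0\le2|B|$, we obtain $\Phi_t\le3\xi|B|$. Then (6) and Cauchy–Schwarz on $B$ give (a).

By (6), $\Phi_{t+1}\ge-4\xi|B|$, so $\mathrm{Var}_r(p_t)=O(\xi)|B|$. The triangle inequality and (6) give $\mathrm{Var}_r(\mathbf 1_B)=O(\xi)|B|$. This variance is at least half the smaller of the $r$-masses of $B$ and its complement. The former is at least $|B|/2$, which proves (b).

For $i\le t$, part (a) shows that $\bar p\,W^i\mathbf 1_B$ is within $O(\xi^{1/2})|B|$ of $p_{t+i}$ in $\ell_1$. Thus $W^i\mathbf 1_S\le W^i\mathbf 1_B$ has mass $O(\xi^{1/2})|B|$ outside $B$. The proof of (a) used only the times $i\le t$ and no lower bound on $\bar p$. Applying it to $\mathbf 1_S$, with $O(\xi^{1/2})$ in place of $\xi$, gives (c). ∎

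Let $\mathcal W$ be the set of the $32^t$ sequences of $t$ permutations from Lemma 4. Each acts on $X$ by composition. The *stars*
$$\{(\omega(y),\omega):\omega\in\mathcal W\},\qquad y\in X,$$
partition $X\times\mathcal W$. We order each star by its second coordinate.

> **Algorithm 1:** $\mathrm{Recycle}_{S,S'}(x,\omega)$, for $(x,\omega)\in S\times\mathcal W$
>
> 1. Undo the walk: $y\leftarrow\omega^{-1}(x)$. List the star of $y$.
> 2. Find the rank $j$ of $(x,\omega)$ among the points of this star in $S\times\mathcal W$.
> 3. Return the point of rank $j$ among those in $S'\times\mathcal W$. Fail if there is none.

**Lemma 6.** *Under the hypotheses of Lemma 5, let $S,S'\subseteq B$. Algorithm 1 is injective where it succeeds, and the number of inputs on which it fails is at most*
$$|\mathcal W|\left((|S|-|S'|)_++O(\xi^{1/4})|B|\right).$$

*Proof.* The star and the rank determine the input. The star of $y$ contains $|\mathcal W|(W^t\mathbf 1_S)(y)$ points of $S\times\mathcal W$, and likewise for $S'$. Sum the positive parts of the differences and use Lemma 5(c). ∎

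## 5 Entropic Counting

### 5.1 Chaining the Stages

Fix an anchor $o$ and a spanning tree directed away from it. Give tree arcs weight $1$ and the other arcs weight $\lambda$. Write $\mathrm{wt}_\lambda$ for the resulting weight and $Z_v(\lambda)$ for $Z_{ov}$. A word of $\Omega_{ov}$ is determined by its arcs outside the tree, so $Z_v(0)=1$ and $Z_v(1/m)\le3$.

Use the schedule $\lambda_0=0$ and $\lambda_s=(m+s-1)/m^2$ for $1\le s\le L=m^2-m+1$. Then $Z_o(\lambda_L)=N$, and
$$\gamma_{s,v}:=Z_v(\lambda_{s-1})/Z_v(\lambda_s)\in[1/3,1].$$
For an accuracy $\delta\le1/2$, set
$$\eta=\frac{\delta}{12m^2},\qquad Q=10m^3,\qquad\zeta=\frac{\eta}{3Q},\qquad\xi=c_1(\zeta/m)^4,\qquad t=\lceil2c_0\ln(1/\xi)\rceil,$$
where $c_1$ is the inverse of a large absolute integer constant. Let $M_0=16\Gamma/(\delta\xi^2)$. For an even *budget* $h$, put $M=2^hM_0$.

We first describe an *ideal run*, which depends only on $o$, $h$ and a shift $u\in[Q]$. Its weights are
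$$w_{s,v}=M\prod_{i\le s}\lfloor\gamma_{i,v}\rfloor_u.$$
The quantity $w_{s,v}Z_v(\lambda_s)$ starts at $M$. Each stage decreases it by between $0$ and $3\eta M$, so
$$(1-\delta/4)M\le w_{s,v}Z_v(\lambda_s)\le M.\tag{7}$$

At stage $s\ge1$, apply Lemmas 3 and 4 to $\nu=w_{s-1,v}\mathrm{wt}_{\lambda_s}$. They give a set $X_s$ and an operator $W_s$, with the same $K$ at every stage. Call a word *heavy* if $\nu(x)\ge1/\xi$. Let $B_s$ consist of the points of $X_s$ whose word is heavy. For $s\ge0$, define
$$S_s=\bigcup_v\{(x,k,a):x\in\Omega_{ov},\ k\in[\lfloor w_{s,v}\mathrm{wt}_{\lambda_s}(x)\rfloor],\ a\in[K]\}.$$
Both $S_{s-1}$ and $S_s$ are subsets of $X_s$. The set $S_0$ is explicit, its words being the tree paths, and has size $\Lambda=nMK$.

Place one *particle* on each point of $S_0\times\mathcal W$. At stage $s$, move the particles by Algorithm 1 from $S_{s-1}\cap B_s$ to $S_s\cap B_s$. A particle is lost if it lies outside $B_s\times\mathcal W$ or if the algorithm fails. Surviving particles always occupy distinct points.

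Just before stage $s$, let $p(y)$ be the number of particles in $\{y\}\times\mathcal W$, divided by $|\mathcal W|$. The *statistics* of the stage are the following masses, each divided by $\Lambda$:

- $e_i$, the mass of $W_s^ip$ outside $B_s$, for $0\le i\le2t$;
- $b_v$, the mass of $W_s^tp$ on the points of $B_s$ with head $v$;
- $a_v$, its mass on those of these points that also lie in $S_{s-1}$.

Call the stage *quiet* if every $e_i\le\xi$.

**Lemma 7.** *If stages $1,\dots,s$ are quiet, then at least half the particles survive stage $s$. In that case, any estimates of $a_v$ and $b_v$ with error at most $\xi$ have a ratio within $\zeta$ of $\gamma_{s,v}$. Moreover, if $|\mathcal U|\le n\Gamma N$ and $2^h\ge\delta N/4$, then $e_i\le\xi/4$ for every $i$ at every stage.*

*Proof.* By induction, $\|p\|_1\ge\Lambda/2$. Quietness gives $|B_s|\ge\Lambda/3$. Since $\nu$ has total mass at most $3nM$, we also have $|B_s|\le6\Lambda$. Lemma 5 therefore applies, with $3\xi$ in place of $\xi$.

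By part (b), the words that are not heavy have $\nu$-mass $O(\xi)nM$. There are at most $3\xi nM$ heavy words. So, for any nonnegative weights bounded by $\nu$, rounding them and keeping only heavy words changes them by $O(\xi)nM$ in $\ell_1$.

It follows that
$$|S_{s-1}\cap B_s|-|S_s\cap B_s|\le(3\eta+O(\xi))\Lambda.$$
By Lemma 6 and the bound $e_0\le\xi$, the stage loses at most a fraction $3\eta+O(\xi^{1/4})$ of the original particles. Over at most $m^2$ stages, the total is below $1/2$.

Part (a) and the same rounding estimate give
$$a_v=\bar p\,\frac{w_{s-1,v}Z_v(\lambda_{s-1})}{nM}+O(\xi^{1/2}),\qquad b_v=\bar p\,\frac{w_{s-1,v}Z_v(\lambda_s)}{nM}+O(\xi^{1/2}).$$
Both main terms are at least $1/(24n)$, and their ratio is $\gamma_{s,v}$. The error in the estimated ratio is thus $O(n\xi^{1/2})\le\zeta$.

For the last assertion, $W_s^ip\le1$, and a word that is not heavy has at most $1/\xi$ slots. Hence $e_i\le|\mathcal U|/(\xi nM)\le\xi/4$. ∎

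### 5.2 Reusing the Same Bits

Write the initial counter $k\in[M]$ of a particle as a pair in $\{0,1\}^h\times[M_0]$. All the initial coordinates other than this $h$-bit string range over sets of polynomial size. Averaging over them, and over the walks of length at most $2t$, expresses each statistic as the mean of a function $f:\{0,1\}^h\to[0,1]$. Given the weights of the earlier stages, we evaluate $f$ by following the corresponding particles.

> **Algorithm 2:** $\mathrm{Count}_\delta$
>
> For each even $h\le m$, in increasing order, extend the string $z$ of random bits to length $h$. Then, for each anchor $o$:
>
> 1. For each $u\in[Q]$, run the stages in order, replacing the statistics by their expander estimates at $z$.
>    - Abort this run if some $\hat e_i>\xi/2$.
>    - Use $\lfloor\hat a_v/\hat b_v\rfloor_u$ in place of $\lfloor\gamma_{s,v}\rfloor_u$, and abort unless it is defined and lies in $[1/4,1]$.
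> 2. If more than half the runs finish, return the median of their values $M/w_{L,o}$, clipped to $[1,2^{m+1}]$.
>
> If nothing has been returned, return $1$.

**Theorem 1.** *For every nonempty set of binary flows and every $\delta\in(0,1/2]$, Algorithm 2 runs in time $(m/\delta)^{O(1)}$ and reads at most $m$ bits. With probability at least $1-\delta$ it succeeds, meaning that it reads $h$ bits and returns $\hat N$ with*
$$2^h\le\max(1,\delta N),\qquad N\le\hat N\le(1+\delta)N.$$

*Proof.* **Correctness:** The ideal runs, over all $(h,o,u)$, contain polynomially many statistics, and none of them depends on $z$. An expander of polynomial degree therefore estimates them all within $\xi/4$, with probability at least $1-\delta$. Assume that this happens.

For a given anchor, call $u$ *good* if it is stable at every $\gamma_{s,v}$. These numbers do not depend on $u$, so at most $nL\le Q/10$ shifts are not good.

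For a good shift, the actual run follows the ideal run until it aborts. Indeed, a stage at which it does not abort is quiet, and Lemma 7 then shows that the rounded ratios agree. If the run finishes, (7) puts its value in $[N,(1+\delta)N]$. When more than half the runs finish, most of these have good shifts, so the median lies in the same interval.

**Bit Complexity:** Take the anchor of Lemma 1 and the least even $h\ge0$ with $2^h\ge\delta N/4$. Then $2^h\le\max(1,\delta N)$. By Lemma 7, every run with a good shift finishes, so the algorithm stops by this budget.

**Time Complexity:** The numbers $Q$, $K$, $M_0$ and $32^{2t}$ are polynomial in $m/\delta$. Each run stores its weights, which are rationals of polynomial length. Following a particle then takes at most $L$ calls to Algorithm 1, each of which lists one star. ∎

## 6 Entropic Sampling of Binary Flows

### 6.1 Construction and Deconstruction

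A rank contains enough bits to run Algorithm 2, so it can serve as its own random seed. Using an input in this way is an idea of [8]. Compression by rounded conditional probabilities appears in [21], with a randomized encoder and decoder.

**Theorem 2.** *For every nonempty set of binary flows and every $\varepsilon\in(0,1/2]$, there are maps*
$$\mathrm{Unrank}:\mathbb N\to\Omega\cup\{\bot\},\qquad\mathrm{Rank}:\Omega\to\mathbb N$$
*such that $\mathrm{Unrank}(i)\in\Omega$ and $\mathrm{Rank}(\mathrm{Unrank}(i))=i$ for all but $\varepsilon N$ integers $i\in[N]$. Both are computed deterministically from the instance, in time polynomial in $m/\varepsilon$ and the length of their argument.*

*Proof.* In this proof, let $Q$ be a large constant multiple of $m^2/\varepsilon$, let $\eta=1/Q$, and let $\delta=\zeta=\eta^2/3$.

Let $N_y$ count the solutions with prefix $y$. Call $y$ *inner* if $N_y>Q^2$, which can be tested by listing. A *leaf* is a minimal prefix that is not inner. If the empty prefix is a leaf, we simply list $\Omega$. Otherwise, we will use that $\sum_{y\text{ inner}}N_y\le mN$, so that there are at most $2mN/Q^2$ leaves.

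**The ideal map:** Write $i=jQ+u$ with $u\in[Q]$, and start from the empty prefix. At an inner prefix $y$, let $\theta$ be $\lfloor N_{y1}/N_y\rfloor_u$ clipped to $[\eta,1-\eta]$. Compute $\mathrm{Split}_\theta(j)$, append its bit to $y$, and replace $j$ by its integer. At a leaf, return the solution of lexicographic rank $jQ+u$ with that prefix, if it exists. This map is injective where defined.

For fixed $u$, the integers $i<N$ that reach $y$ do so with values $j$ forming an interval $[J_y]$. Put $\Delta_y=|QJ_y-N_y|$. At the root $\Delta_y\le Q$, and at an inner prefix
$$\Delta_{y0}+\Delta_{y1}\le\Delta_y+2\eta N_y+2Q\le\Delta_y+4\eta N_y.$$
So the $\Delta_y$ sum to at most $5\eta mN$ over the leaves, and also over any one depth. At a leaf, at most $\Delta_y/Q+1$ values of $j$ give no solution. Summing over leaves and shifts, the map is undefined on at most $7\eta mN$ integers of $[N]$.

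**The actual maps:** Replace $N_{y1}/N_y$ by $\hat N_{y1}/(\hat N_{y0}+\hat N_{y1})$. An empty class receives the estimate $0$. For the others, run $\mathrm{Count}_\delta$ on the binary digits of $j$, least significant first and padded with zeros. If the calls succeed, the ratio has error at most $\zeta$.

Unrank uses the value of $j$ at $y$. Rank recovers $u$ and the final $j$ from the position of its input within its leaf. It then inverts the splits, using at each $y$ the value of $j$ at the child, which it already knows.

Both maps follow the ideal path of $i$ unless $u$ is unstable, or a call fails, somewhere on that path. Each $y$ has at most one unstable shift, and $J_y\le(N_y+\Delta_y)/Q$. Instability therefore affects at most $\eta mN+5\eta m^2N$ integers.

The success of a call at $y$ is determined by the first $\lfloor\log N_y\rfloor$ digits. So it fails for at most $\delta(J+N_y)$ values in any interval $[J]$. Apply this to $J_y$, $J_{y0}$ and $J_{y1}$, and sum over $y$ and $u$. Failures affect $O(\delta QmN)=O(\eta mN)$ integers.

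The total number of exceptions is $O(\eta m^2N)\le\varepsilon N$. ∎

**Remark 1.** For all but a fraction $\varepsilon+2\delta$ of the solutions $x$, running $\mathrm{Count}_\delta$ on the digits of $\mathrm{Rank}(x)$ succeeds. One uniform perfect matching is thus enough to approximate the permanent of a 0-1 matrix in polynomial time, with no other randomness.

### 6.2 Almost Uniform Sampling

> **Algorithm 3:** $\mathrm{Sample}_\delta$
>
> 1. If $N\le1/\delta$, list $\Omega$ and choose from it with the Fast Dice Roller.
> 2. Run $\mathrm{Count}_\delta$. Let $z\in[2^h]$ be the integer formed by the bits read, least significant first.
> 3. Put $J=\lceil\hat N/2^h\rceil$ and draw $j\in[J]$ with the Fast Dice Roller.
> 4. Return $\mathrm{Unrank}(z+2^hj)$, computed with accuracy $\delta$, or a fixed solution if this is $\bot$.

**Theorem 3.** *Let $\Omega$ be any nonempty set of binary flows and let $\varepsilon\in(0,1/2]$. For $\delta=\varepsilon/(6m)$, the output of Algorithm 3 is within total variation distance $\varepsilon$ of uniform. It runs in expected time $(m/\varepsilon)^{O(1)}$ and reads at most $\mathcal H+2+\varepsilon$ bits on average.*

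*Proof.* The time bound follows from Theorems 1 and 2. We may assume $N>1/\delta$.

**Distribution:** When Count succeeds, $N\le J2^h\le(1+2\delta)N$. The strings on which Count stops are prefix-free, so each index $z+2^hj$ arises from at most one such string and one $j$. Successful executions therefore give each index probability at most $1/N$. They give the set $[N]$ probability at least $1-3\delta$. The index is thus within $3\delta$ of uniform on $[N]$. By Theorem 2, the output is within $4\delta$ of uniform on $\Omega$.

**Bit Complexity:** Given the bits read by Count, the expected total cost is at most $h+\log J+2$. This is at most $\mathcal H+2+3\delta$ on success, and at most $m+4$ always. The average is at most $\mathcal H+2+(m+7)\delta\le\mathcal H+2+\varepsilon$. ∎

### 6.3 Exact Sampling

To remove the error, we need to sample from rare sets without spending many bits. The final correction in the next proof is the method of [6].

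**Lemma 8.** *Let $k\le m+2$ and $\rho\le1/2$. Let $Y\subseteq\Omega\times\{0,1\}^k$ have density at least $\rho$, with membership decidable in time $(m/\rho)^{O(1)}$. An exactly uniform element of $Y$ can be drawn in expected time $(m/\rho)^{O(1)}$, with $m^{O(1)}\log(1/\rho)$ bits on average.*

*Proof.* Use the normal form, any anchor, and unit arc weights. Estimate each $|\Omega_{ov}|$ by the median of $O(m^2)$ independent runs of $\mathrm{Count}_{1/10}$. Round it to the nearest power of two $\hat N_v$, and put $w_v=2^{m+1}/\hat N_v$. Except with probability $2^{-4m^2}$, all the $\hat N_v$ are correct within a factor two. Lemma 3 then applies with $M=2^{m+1}$ and $r=1$.

Append $k$ bits to each slot, with moves flipping them. Give each point above $Y$ a further counter modulo $R=\lceil1/\rho\rceil$, with a move incrementing it. The other moves act only on points whose counter is zero or absent.

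The free bits preserve the Poincaré bound, by tensorization of the variance. Comparing each counter value with zero shows that the counters change a constant $\kappa$ into $O(R\kappa+R^2)$. The points above $Y$ now form a fraction at least $1/(1+16n)$ of the space.

The walk of Lemma 4 has a constant spectral gap and uses five bits per step. It comes within $2^{-5m^2}$ of uniform in $O(m^2+\log R)$ steps. Run up to $O(m^3)$ independent walks and return the first element of $Y$ found. With suitable constants, the resulting subprobability $\mu$ on $Y$ is within $2^{-3m^2}$ of uniform in $\ell_1$. Since $|Y|\le2^{2m^2}$, we have $\mu(y)\le(1+2^{-m^2})/|Y|$ for all $y$.

One can compute $\mu$ exactly in time $2^{O(m\log m)}\rho^{-O(1)}$. Indeed, Count reads at most $m$ bits, so the laws of the medians can be found by enumeration. There are at most $(m+2)^n$ weight vectors, and for each of them the walk has $2^{O(m)}\rho^{-O(1)}$ states.

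Run the above procedure with probability $1-2^{-m^2}$. If it is not run or finds nothing, compute $\mu$ and use [12] to sample proportionally to
$$1/|Y|-(1-2^{-m^2})\mu(y)\ge0.$$
The output is exactly uniform. The last branch has probability at most $2^{1-m^2}$, which gives both bounds. ∎

**Theorem 4.** *Let $\Omega$ be any nonempty set of binary flows and let $\rho\in(0,1/10]$. Suppose that we are given an integer $N'$ with $N\le N'\le(1+\rho)N$. Then an exactly uniform element of $\Omega$ can be drawn in expected time $(m/\rho)^{O(1)}$, with an average of at most*
$$\mathcal H+2+m^{O(1)}\rho\log(1/\rho)$$
*bits. For a suitable absolute constant $c$ and $\rho=(\varepsilon/m)^c$, this is at most $\mathcal H+2+\varepsilon$.*

*Proof.* If $N\le1/\rho$, list $\Omega$. Otherwise put $J=\lceil(1+2\rho)N'\rceil$, so that $(1+2\rho)N\le J\le(1+5\rho)N$.

Apply Theorem 2 with accuracy $\rho/2$. Let $I$ be the set of $i\in[J]$ with $\mathrm{Rank}(\mathrm{Unrank}(i))=i$, and let $S=\mathrm{Unrank}(I)$. The two maps decide membership in both sets in polynomial time. Put
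$$\alpha=1-|S|/N\le\rho/2,\qquad\beta=1-|I|/J\in[\rho,6\rho],\qquad\theta=\alpha/\beta\le1/2.$$

Draw $i\in[J]$ and return $\mathrm{Unrank}(i)$ if $i\in I$. Otherwise return a uniform element of $\Omega\setminus S$ with probability $\theta$, and a uniform element of $S$ with probability $1-\theta$. The set $\Omega\setminus S$ receives probability $\beta\theta=\alpha$, so the output is uniform.

**Implementing the second step:** We do not know $\theta$. Instead, use Lemma 8 to draw repeatedly from the disjoint union
$$\big((\Omega\setminus S)\times[J]\big)\ \sqcup\ \big(\Omega\times([J]\setminus I)\big).$$
It has density at least $\rho/4$ for $k=\lceil\log J\rceil+1$, and the sizes of its parts are in the ratio $\alpha:\beta$.

Start a walk on $\mathbb Z$ at $0$. Step up for a draw in the first part, and down otherwise. This walk ever reaches $1$ with probability $\theta$. If it does, return the word just drawn, which is uniform in $\Omega\setminus S$.

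Stop the walk if it reaches $-m$. Its remaining chance of reaching $1$ is $\theta^{m+1}$, which we reproduce as follows. Flip $m+1$ coins. If all are heads, list $\Omega$, compute $\theta$, and return a uniform element of $\Omega\setminus S$ with probability $(2\theta)^{m+1}$. In every remaining case, return a uniform element of $S$ by Lemma 8.

**Complexity:** The walk has drift at most $-1/3$, so it makes $O(m)$ draws on average. The listing takes time $2^m(m/\rho)^{O(1)}$ and occurs with probability at most $2^{-m-1}$. Drawing $i$ costs at most $\mathcal H+2+O(\rho)$ bits. The second step has probability at most $6\rho$ and costs $m^{O(1)}\log(1/\rho)$ bits. ∎

**Remark 2.** The extra input in Theorem 4 amounts to the order of magnitude of $N$ and its $O(\log(m/\varepsilon))$ leading digits. Removing it would have a consequence for counting. An exact sampler that stops after $\ell$ bits gives its output probability at least $2^{-\ell}$, which proves $N\le2^\ell$. An exact sampler using $\mathcal H+O(1)$ bits and no extra input would thus yield upper bounds on the permanent that are always valid and usually within a constant factor.

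## 7 Conclusion

Bipartite perfect matchings, binary matrices with prescribed margins and forbidden cells, and Eulerian orientations can all be generated almost uniformly in expected polynomial time with $\mathcal H+2+\varepsilon$ random bits. Given the leading digits of their number, they can be generated exactly at the same cost. Recycling therefore reaches classes that are hard to count exactly, even when the Markov chain has to be learned along the way.

Three questions remain. The first is whether the running time can be brought close to that of ordinary annealing. The second is whether exact generation can do without the extra input. The third is whether the result extends to perfect matchings of nonbipartite graphs, which are not described by flows in this way.
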